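# STRICT CONVEXITY OF LOCALLY LIPSCHITZ FUNCTIONS AND DENSE SETS OF DIRECTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pastor characterized strict convexity of locally Lipschitz functions on open convex subsets of a Banach space by two second-order conditions. The first is a sign condition at every point and in every direction. We show that, in dimension at least two, it is needed only for a set of directions which is dense in every plane and may vary arbitrarily with the point.

If the space has an equivalent norm with modulus of smoothness of power type 2, density in the unit sphere is enough. In every other Banach space there is a nonconvex $C^1$ function which satisfies the sign condition at every point for a dense open set of directions. We also answer Pastor's question about the upper derivative of regular functions.

*AMS Mathematics subject classification.* 26B25, 46B20, 49J52, 52A41.

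*Keywords and phrases.* Strict convexity, generalized second-order derivative, locally Lipschitz function, smooth variational principle, 2-smoothable space.

## 1. Introduction and preliminaries

A stationary point of a strictly convex function is its unique minimizer, so it is useful to recognize strict convexity from pointwise data. For nonsmooth functions, Pastor obtained the following criterion. The derivatives in it are recalled in Section 2.

Here and below, $X\ne\{0\}$ is a real Banach space with unit sphere $S_X$, the set $U\subset X$ is nonempty, open and convex, and $I_{x,h}=\{x+th:t\in\mathbf R\}\cap U$.

**Theorem 1.1** [**12**, Theorem 4.2]. *A locally Lipschitz function $f:U\to\mathbf R$ is strictly convex if and only if*

(i) *$f'^{l}_+(x;h)\ge0$ for all $x\in U$ and $h\in S_X$;*

(ii) *$\{z:f'^{U}(z;h)>0\}$ is dense in $I_{x,h}$ for all $x\in U$ and $h\in S_X$.*

We ask how many directions are really needed in (i). For a $C^2$ function a dense set is enough, by continuity in $h$. That argument fails for nonsmooth functions. For example, $f(s,t)=|t|^{3/2}-s^2$ has $f'^l_+(0;h)=+\infty$ for all unit vectors except $\pm(1,0)$, where the value is $-2$. Nor can one restrict $f$ to lines, because the available directions may change from point to point.

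Our main result, Theorem 3.1, holds in every Banach space and contains Theorem 1.1. It requires (i) only for directions which are dense in each member of a suitable family of subspaces. It also allows a larger derivative in place of $f'^l_+$, and it allows countably many points of regularity to be omitted. Theorem 3.2 is a version for upper semicontinuous functions.

Theorem 4.2 then identifies the spaces in which a norm dense set of directions at each point suffices for convexity. They are exactly the 2-smoothable spaces, defined below. The same holds for strict convexity among spaces with an equivalent strictly convex norm. Section 5 contains further sharpness examples and answers the question left open in [**12**, Section 5.1].

Second-order directional criteria for convexity were given by Huang and Ng [**9**] for regular functions, by Ginchev and Ivanov [**8**] for radially upper semicontinuous functions, and by Pastor [**11**] for locally Lipschitz functions. They use all directions. For recent criteria in terms of other derivatives, see [**13, 14**], and for strict convexity see [**2**].

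Two further lines of work are close to ours.

- Section 3 uses the method of touching a graph from above, which comes from the viscosity characterization of convexity [**1, 10**]. In $\mathbf R^n$, for continuous functions and without exceptional points, Proposition 3.1 is essentially that characterization. We combine the method with a known variational principle.
- Wang [**16**, Theorem 1.6] proved that $X$ is 2-smoothable if and only if every 1-Lipschitz convex function on $X$ has a Lipschitz smooth point. For earlier examples in $\ell^p$, $p<2$, see [**3**]. The absence of such points gives large second difference quotients along some sequence of scales. It gives no bound for the lower limit in (i). Theorem 4.1 provides a $C^1$ convex function for which the full limit is $+\infty$, at every point and in all directions outside a meagre subspace depending on the point.

We use the following facts from [**4**, Chapter 2]. For a locally Lipschitz $f$ with Clarke generalized gradient $\partial_cf$,

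$$f^\circ(x;h)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t=\max\langle\partial_cf(x),h\rangle ,$$

$$f_\circ(x;h)=-f^\circ(x;-h)=\min\langle\partial_cf(x),h\rangle .$$

The function $f^\circ$ is upper semicontinuous in $x$ and sublinear in $h$. We call $f$ *regular* at $x$ if, for all $h$, the one-sided derivative $f'(x;h)$ exists and equals $f^\circ(x;h)$. Continuous convex functions and $C^1$ functions are regular.

A Banach space is *2-smoothable* if it carries a nonzero function with bounded support and Lipschitz Fréchet derivative. This is equivalent to having an equivalent norm with modulus of smoothness of power type 2; see [**7**] and [**6**, Chapter V]. Finite-dimensional spaces, Hilbert spaces and $L^p$, $2\le p<\infty$, are 2-smoothable. Nonreflexive spaces and $\ell^p$, $1\le p<2$, are not.

For a Banach space $Z$, let $Y(Z)$ be the Banach space of Fréchet differentiable functions $\beta:Z\to\mathbf R$ with

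$$\|\beta\|_Y=\sup|\beta|+\sup\|\beta'\|+\operatorname{Lip}(\beta')<\infty .$$

The Deville–Godefroy–Zizler variational principle, applied to this space, reads as follows.

**Proposition 1.1** [**5**], [**6**, Section I.2]. *Let $Z$ be 2-smoothable, and let $F:Z\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. Then $F+\beta$ attains its infimum for a residual set of $\beta\in Y(Z)$.*

## 2. Choice of derivatives and directions

Let $f$ be locally Lipschitz. We write Pastor's derivatives with one direction instead of the pair $(h,h)$:

$$f'^l_+(x;h)=\liminf_{t\downarrow0}\frac{f_\circ(x+th;h)-f^\circ(x;h)}t,$$

$$f'^U_+(x;h)=\limsup_{t\downarrow0}\frac{f^\circ(x+th;h)-f_\circ(x;h)}t,$$

$$f'^U(x;h)=\max\{f'^U_+(x;h),\,f'^U_+(x;-h)\}.$$

We also use

$$D^2_+f(x;h)=\limsup_{t\downarrow0}\frac{2}{t^2}\bigl(f(x+th)-f(x)-tf^\circ(x;h)\bigr),$$

$$D^2_sf(x;h)=\limsup_{t\downarrow0}\frac{f(x+th)+f(x-th)-2f(x)}{t^2}.$$

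The last expression makes sense for every real function. All five are positively homogeneous of degree two in $h$.

**Lemma 2.1.** *For a locally Lipschitz $f$ we have $f'^l_+\le D^2_+f$. If $f$ is convex, then $f'^l_+\ge0$.*

*Proof.* Let $c<f'^l_+(x;h)$. For almost all small $s>0$,

$$\frac d{ds}f(x+sh)\ge f_\circ(x+sh;h)\ge f^\circ(x;h)+cs .$$

Integration gives $D^2_+f(x;h)\ge c$. The second assertion follows from the monotonicity of the convex subdifferential. □

**Definition 2.1.** A *test family* in $X$ is a family $\mathcal Z$ of 2-smoothable Banach spaces $(Z,\|\cdot\|_Z)$, each continuously embedded in $X$ as a linear subspace, whose union is dense in $X$. A set $G\subset X$ is *$\mathcal Z$-dense* if $(G\cup-G)\cap Z$ is dense in $(Z,\|\cdot\|_Z)$ for every $Z\in\mathcal Z$.

*Remark* 2.1. The one-dimensional subspaces always form a test family. So do the two-dimensional subspaces if $\dim X\ge2$, and so does $\{X\}$ if $X$ is 2-smoothable.

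If $X$ is separable, a single Hilbert space can be used. Take a sequence $(x_n)$ dense in $S_X$, and give the range of $\ell^2\ni a\mapsto\sum2^{-n}a_nx_n$ its quotient norm.

## 3. Strict convexity and dense sets of directions

We first show that nonconvexity is visible at one point in a whole open set of directions. The point can be chosen outside any countable set $E$ on which $f$ has no concave corner, that is,

$$\limsup_{t\downarrow0}\frac{f(x+th)+f(x-th)-2f(x)}t\ge0\quad\text{for all }x\in E,\ h\in X.\tag{1}$$

If $f$ is regular at $x$, the left side equals $f^\circ(x;h)+f^\circ(x;-h)$, so the inequality holds.

**Proposition 3.1.** *Let $\mathcal Z$ be a test family, let $f:U\to\mathbf R$ be upper semicontinuous and not convex, and let $E\subset U$ be a countable set satisfying* (1). *Then there exist $x\in U\setminus E$, $Z\in\mathcal Z$, a nonempty open set $V\subset Z$, $p\in Z^*$ and $c>0$ such that, for each $h\in V$ and all sufficiently small $|t|$,*

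$$f(x+th)\le f(x)+t\langle p,h\rangle-ct^2.\tag{2}$$

*Proof.* 1. There are $x_0\in U$, $e\in X$ and $\lambda\in(0,1)$ such that $x_0-\lambda e$ and $x_0+(1-\lambda)e$ lie in $U$ and

$$f(x_0)>(1-\lambda)f(x_0-\lambda e)+\lambda f(x_0+(1-\lambda)e).$$

By upper semicontinuity this survives a small change of $e$. We may therefore assume that $e\in Z$ for some $Z\in\mathcal Z$.

Choose $\ell\in X^*$ with $\ell(e)=1$. After a translation, subtraction of an affine function of $\ell$ and multiplication by a positive number, we have $f(0)=f(e)=0$ and $f(\lambda e)=4$.

Put $Pz=z-\ell(z)e$ and

$$C=\{z\in Z:0\le\ell(z)\le1,\ \|Pz\|_Z\le r\}.$$

The segment $[0,e]$ is compact and $f$ is upper semicontinuous. Hence we can choose $r,M>0$ so that $C\subset U$, $f\le M$ on $C$, and $f\le1$ at the points of $C$ with $\ell(z)\in\{0,1\}$.

Since $Z$ is 2-smoothable, there is $b_0\in Y(Z)$ with $b_0(0)=1$ and $b_0(z)=0$ for $\|z\|_Z\ge r$. The function $b=\sin^2(\pi b_0/2)$ has the same properties and takes values in $[0,1]$. Define

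$$\varphi(z)=\ell(z)(1-\ell(z))+M(1-b(Pz)).$$

Let $F=\varphi-f$ on $C$ and $F=+\infty$ on $Z\setminus C$. Then $F$ is lower semicontinuous and bounded below. Moreover, $F\ge-1$ on the boundary of $C$ in $Z$, while $F(\lambda e)<-3$. Thus, if $\|\beta\|_Y<1$, every minimizer of $F+\beta$ is interior to $C$.

If $w$ is an interior minimizer of $F+\beta$, then for $h\in Z$ and small $|t|$,

$$f(w+th)-f(w)\le(\varphi+\beta)(w+th)-(\varphi+\beta)(w).\tag{3}$$

2. For $w\in E\cap\operatorname{int}C$, let $A_w$ be the set of $\beta\in Y(Z)$ for which $w$ minimizes $F+\beta$. Let $\beta_1,\beta_2\in A_w$. Adding (3) for $(\beta_1,e)$ and for $(\beta_2,-e)$ gives

$$f(w+te)+f(w-te)-2f(w)\le t\langle\beta_1'(w)-\beta_2'(w),e\rangle+o(t).$$

By (1) and symmetry, $\langle\beta_1'(w),e\rangle=\langle\beta_2'(w),e\rangle$.

The linear functional $\beta\mapsto\langle\beta'(w),e\rangle$ is continuous on $Y(Z)$. It is nonzero, as $\beta(z)=\sin\ell(z-w)$ shows. So $A_w$ lies in a closed hyperplane and is nowhere dense.

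3. By Proposition 1.1 and Baire's theorem, there is $\beta$ outside all the sets $A_w$, with $\|\beta\|_Y<\min\{1,\|e\|_Z^{-2}\}$, such that $F+\beta$ has a minimizer $x$. Then $x\in\operatorname{int}C$ and $x\notin E$.

Put $p=(\varphi+\beta)'(x)$. Since $b'$ and $\beta'$ are Lipschitz, (3) gives

$$f(x+th)\le f(x)+t\langle p,h\rangle+t^2Q(h)$$

for $h\in Z$ and small $|t|$, where

$$Q(h)=-\ell(h)^2+\tfrac12M\|b\|_Y\|Ph\|_Z^2+\tfrac12\|\beta\|_Y\|h\|_Z^2 .$$

The function $Q$ is continuous on $Z$, and $Q(e)<-1/2$ because $Pe=0$. Take $V=\{Q<-1/2\}$ and $c=1/2$, and undo the normalization. □

The next lemma is the part of Theorem 1.1 which concerns strictness. We include a proof that also covers $D^2_s$.

**Lemma 3.1.** *A continuous convex function $f:U\to\mathbf R$ is strictly convex if and only if it satisfies condition* (ii) *of Theorem 1.1. The same holds with $D_s^2f$ in place of $f'^U$.*

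*Proof.* Let $\gamma(t)=f(x+th)$. Then $f^\circ(x+th;h)=\gamma'_+(t)$ and $f_\circ(x+th;h)=\gamma'_-(t)$. If $\gamma$ is affine on an open interval, both second derivatives vanish there, so the density condition fails.

Suppose that $\gamma$ is strictly convex on $[a,b]$. For small $\varepsilon>0$, the function $\gamma(t)-\varepsilon t^2$ lies strictly below its chord at the midpoint. Its difference from the chord therefore has a minimum at some $s\in(a,b)$. This gives $p\in\mathbf R$ with

$$\gamma(s+t)\ge\gamma(s)+pt+\varepsilon t^2\quad\text{for small }|t|.$$

Hence $D^2_sf(x+sh;h)\ge2\varepsilon$. Also $\gamma'_-(s)\le p$, and convexity gives $\gamma'_+(s+t)\ge p+\varepsilon t$ for small $t>0$. Hence $f'^U(x+sh;h)\ge\varepsilon$. □

We can now prove the main result.

**Theorem 3.1.** *Let $\mathcal Z$ be a test family in $X$, let $f:U\to\mathbf R$ be locally Lipschitz, and let $E\subset U$ be a countable, possibly empty, set of points at which $f$ is regular. Then $f$ is strictly convex if and only if*

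(i) *$\{h\in X:f'^l_+(x;h)\ge0\}$ is $\mathcal Z$-dense for every $x\in U\setminus E$;*

(ii) *$\{z:f'^U(z;h)>0\}$ is dense in $I_{x,h}$ for all $x\in U$ and $h\in S_X$.*

*Condition* (i) *alone is equivalent to convexity. Both assertions remain true if $f'^l_+$ is replaced by $D^2_+f$.*

*Proof.* A convex function satisfies both forms of (i), by Lemma 2.1.

Suppose that $f$ is not convex, and take $x,Z,V,p,c$ from Proposition 3.1. Inequality (2) allows both signs of $t$, so it holds for every $h\in V\cup-V$. For such $h$,

$$f^\circ(x;h)\ge\limsup_{t\downarrow0}\frac{f(x)-f(x-th)}t\ge\langle p,h\rangle .$$

Together with (2) and Lemma 2.1, this yields

$$f'^l_+(x;h)\le D^2_+f(x;h)\le-2c\quad\text{for all }h\in V\cup-V.$$

Both forms of (i) therefore fail at $x$. Lemma 3.1 gives the assertion about strict convexity. □

The family of one-dimensional subspaces, with $E=\varnothing$, recovers Theorem 1.1. The families of all planes and $\{X\}$ give the following.

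**Corollary 3.1.** *Condition* (i) *of Theorem 1.1 can be replaced by either of the following conditions.*

(a) *If $\dim X\ge2$: for every $x\in U$, the set $\{h\in S_X:f'^l_+(x;h)\ge0\}$ is dense in the unit circle of every two-dimensional subspace.*

(b) *If $X$ is 2-smoothable: for every $x\in U$, this set is dense in $S_X$.*

*In each case the new condition alone is equivalent to convexity.*

With the symmetric derivative, the Lipschitz assumption can be dropped.

**Theorem 3.2.** *Let $\mathcal Z$ be a test family, let $f:U\to\mathbf R$ be upper semicontinuous, and let $E\subset U$ be a countable set satisfying* (1). *Then $f$ is convex if and only if $\{h:D^2_sf(x;h)\ge0\}$ is $\mathcal Z$-dense for every $x\in U\setminus E$. It is strictly convex if and only if, in addition, $\{z:D^2_sf(z;h)>0\}$ is dense in every $I_{x,h}$.*

*Proof.* Convexity implies $D^2_sf\ge0$, while (2) implies $D^2_sf(x;\pm h)\le-2c$ for $h\in V$. This proves the first assertion. An upper semicontinuous convex function on $U$ is locally bounded above, hence continuous, so Lemma 3.1 proves the second. □

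## 4. Spaces which are not 2-smoothable

We now show that Corollary 3.1(b) needs its assumption on $X$. The main step is to construct a smooth convex 1-Lipschitz function whose second derivative is large at *every* point of a given ball.

We begin with an envelope which either is infinite or makes $X$ 2-smoothable. This idea goes back to Pisier's martingale renorming [**15**], and a recursive construction of a smooth norm is also used in [**16**]. The additional work here is to obtain large second derivatives, rather than large second differences, and to preserve them under smoothing.

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $X$, and fix $K>0$. For $y\in S_X$ and $\psi\in\mathcal C$, put

$$T_y\psi(x)=\sup_{a,b>0}\left\{\frac{b\,\psi(x+ay)+a\,\psi(x-by)}{a+b}-Kab\right\}.$$

**Lemma 4.1.** *The operator $T_y$ maps $\mathcal C$ into $\mathcal C$, preserves order, and satisfies $T_y\psi\ge\psi$. Moreover,*

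$$\psi(x+ty)+\psi(x-ty)\le2T_y\psi(x)+2Kt^2.\tag{4}$$

*If $T_y\psi>\psi$ on the segment $[x-ty,x+ty]$, then*

$$T_y\psi(x+ty)+T_y\psi(x-ty)-2T_y\psi(x)=2Kt^2.\tag{5}$$

*Proof.* The expression in braces is convex and 1-Lipschitz in $x$. It is at most $\psi(x)+\sqrt{ab}-Kab\le\psi(x)+1/(4K)$, and it tends to $\psi(x)$ as $a,b\downarrow0$. This proves the first sentence. Taking $a=b=|t|$ gives (4).

Let $\gamma(s)=\psi(x+sy)-Ks^2$. Since $b(s+a)^2+a(s-b)^2=(a+b)(s^2+ab)$, we have

$$T_y\psi(x+sy)-Ks^2=\sup_{a,b>0}\frac{b\,\gamma(s+a)+a\,\gamma(s-b)}{a+b}.$$

The right side is the least concave majorant of the continuous function $\gamma$. It is affine on every interval on which it is strictly larger than $\gamma$. This gives (5). □

For a nonempty finite subset $A$ of the closed unit ball of $X^*$, put $\phi_A(x)=\max_{\xi\in A}\langle\xi,x\rangle$. Let $\mathcal F$ consist of all functions $T_{y_N}\cdots T_{y_1}\phi_A$ with $N\ge0$ and $y_j\in S_X$.

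**Lemma 4.2.** *If $X$ is not 2-smoothable, then $\sup_{\psi\in\mathcal F}\psi(0)=+\infty$.*

*Proof.* Suppose that the supremum is finite. Then $\Psi=\sup\mathcal F$ belongs to $\mathcal C$, and $\Psi\ge\|\cdot\|$.

Any two members of $\mathcal F$ have a common majorant in $\mathcal F$: take the union of the two sets $A$ and apply both strings of operators in succession. Since $\mathcal F$ is also invariant under every $T_y$, inequality (4) gives

$$\Psi(x+v)+\Psi(x-v)-2\Psi(x)\le2K\|v\|^2\quad\text{for all }x,v\in X.$$

For $p\in\partial\Psi(x)$ it follows that

$$0\le\Psi(x+v)-\Psi(x)-\langle p,v\rangle\le2K\|v\|^2 .$$

So $\Psi$ is Fréchet differentiable. If $p=\Psi'(x)$, $q=\Psi'(x')$ and $\|v\|=\|x'-x\|$, then

$$\langle q-p,v\rangle\le\Psi(x'+v)-\Psi(x')-\langle p,v\rangle\le2K\|x'+v-x\|^2\le8K\|v\|^2 .$$

Thus $\Psi'$ is Lipschitz.

Choose $\theta\in C_c^\infty(\mathbf R)$ with $\theta(\Psi(0))=1$. Then $\theta\circ\Psi$ is nonzero and has bounded support and Lipschitz derivative. This contradicts the assumption on $X$. □

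**Proposition 4.1.** *Suppose that $X$ is not 2-smoothable, and let $K,R>0$. Then there is a $C^\infty$ function $u\in\mathcal C$ such that*

$$\sup_{h\in S_X}u''(x)(h,h)>K\quad\text{whenever }\|x\|\le R.$$

*Proof.* 1. *Reduction to finite dimension.* By Lemma 4.2, there are functions $\psi_0=\phi_A$ and $\psi_j=T_{y_j}\psi_{j-1}$, $1\le j\le N$, with $\psi_N(0)>2R+1$.

All of them are invariant under translations by $X_0=\bigcap_{\xi\in A}\ker\xi$. We regard them as convex 1-Lipschitz functions on the finite-dimensional space $W=X/X_0$, with the quotient norm.

Let $\pi:X\to W$ be the quotient map and put $v_j=\pi y_j$, so that $\|v_j\|\le1$. Let $B$ be the closed ball in $W$ with center $0$ and radius $R$. Since $\psi_0(0)=0$, we have $\psi_N-\psi_0>1$ on $B$.

2. *A finite family of smooth functions.* Put $\delta=1/(6N+3)$. Let $\widetilde\psi_j$ be the convolution of $\psi_j$ with a smooth probability density on $W$ supported in the ball of radius $\delta$ about $0$. It is smooth, convex and 1-Lipschitz, and $|\widetilde\psi_j-\psi_j|\le\delta$.

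Put $c_0=0$. By Sard's theorem, we can choose successively $c_j\in(6j\delta,(6j+1)\delta)$ so that $c_j-c_i$ is a regular value of $\widetilde\psi_j-\widetilde\psi_i$ for every $i<j$. The functions $w_j=\widetilde\psi_j-c_j$ then satisfy

$$i\ne j,\quad w_i(z)=w_j(z)\quad\Longrightarrow\quad w_i'(z)\ne w_j'(z).\tag{6}$$

Call $j$ *active* at $z$ if $w_j(z)=\max_iw_i(z)$. We claim that if $j$ is active at $z\in B$, then $j\ge1$ and

$$w_j''(z)(v_j,v_j)=2K.\tag{7}$$

Indeed, $w_N(z)-w_0(z)>1-2\delta-(6N+1)\delta=0$, so $j\ge1$. From $w_j(z)\ge w_{j-1}(z)$ and $c_j-c_{j-1}>5\delta$ we get $\psi_j(z)-\psi_{j-1}(z)>3\delta$. Hence $\psi_j>\psi_{j-1}$ on the closed ball of radius $3\delta/2$ about $z$. By (5),

$$\psi_j(z'+tv_j)+\psi_j(z'-tv_j)-2\psi_j(z')=2Kt^2$$

whenever $\|z'-z\|\le\delta$ and $|t|\le\delta/2$. Averaging over $z'$ and letting $t\to0$ proves (7).

3. *Smoothing the maximum.* For $n\in\mathbf N$, put

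$$m_n=\frac1n\log\sum_{j=0}^Ne^{nw_j},\qquad\theta_{n,j}=\frac{e^{nw_j}}{\sum_ie^{nw_i}} .$$

Then $m_n'=\sum_j\theta_{n,j}w_j'$ and

$$m_n''(v,v)=\sum_j\theta_{n,j}w_j''(v,v)+n\sum_{i<j}\theta_{n,i}\theta_{n,j}\langle w_i'-w_j',v\rangle^2 .\tag{8}$$

All terms in (8) are nonnegative. Thus $m_n$ is smooth, convex and 1-Lipschitz.

We claim that, for some $n$, we have $\max_{\|v\|\le1}m_n''(z)(v,v)>K$ at every $z\in B$. Otherwise, for each $n$ there is $z_n\in B$ at which this maximum is at most $K$. Along a subsequence, $z_n\to z\in B$ and $\theta_{n,j}(z_n)\to\theta_j$, where $\sum_j\theta_j=1$. If $j$ is not active at $z$, then $\theta_j=0$.

If $\theta_i,\theta_j>0$ with $i\ne j$, then both indices are active at $z$. By (6), the second term of (8), evaluated at $z_n$, tends to $+\infty$ for a suitable unit vector $v$. This is impossible.

So $\theta_j=1$ for one active $j$. Now (7) and (8) give $\liminf m_n''(z_n)(v_j,v_j)\ge2K$ along the subsequence, which is also impossible. The claim follows.

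For this $n$, take $u=m_n\circ\pi$. Since $\pi$ maps the open unit ball of $X$ onto that of $W$, the function $u$ has the required property. □

**Theorem 4.1.** *Suppose that $X$ is not 2-smoothable. Then there is a convex 1-Lipschitz function $g:X\to\mathbf R$ of class $C^1$ with the following property. For every $x\in X$ there is a lower semicontinuous function $q_x:X\to[0,+\infty]$ such that $L_x=\{q_x<+\infty\}$ is a meagre linear subspace and*

$$\liminf_{t\to0}\frac{\langle g'(x+th)-g'(x),h\rangle}t\ge q_x(h)\quad\text{for all }h\in X.\tag{9}$$

*In particular, the quotient tends to $+\infty$ for every $h\notin L_x$.*

*Proof.* Let $u_k$ be given by Proposition 4.1 with $K=4^k$ and $R=k$. Put

$$g=\sum_{k\ge1}2^{-k}(u_k-u_k(0)),\qquad q_x(h)=\sum_{k\ge1}2^{-k}u_k''(x)(h,h).$$

The series of first derivatives converges uniformly in $X^*$. Hence $g$ is $C^1$, convex and 1-Lipschitz.

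Each $u_k$ makes a nonnegative contribution to the quotient in (9). We keep the first $n$ terms, let $t\to0$, and then let $n\to\infty$. This proves (9).

The function $q_x$ is a sum of continuous nonnegative quadratic forms. It is therefore lower semicontinuous, convex and even, and $L_x$ is a linear subspace.

For $k\ge\|x\|$ we have $\sup_{S_X}q_x\ge2^k$. So none of the closed convex symmetric sets $\{q_x\le n\}$ contains a ball about $0$. They all have empty interior, and their union $L_x$ is meagre. □

To meet condition (ii) in counterexamples, we enumerate the rationals as $(r_n)$ and put

$$\sigma(t)=\sum_{n\ge1}2^{-n}(|t-r_n|-|r_n|).$$

This function is convex and Lipschitz, and it has a corner at every rational.

**Lemma 4.3.** *Let $k:X\to\mathbf R$ be continuous and strictly convex, let $\ell\in X^*$ and $a>0$, and put $f=k+\sigma\circ\ell-a\ell^2$. Then $f$ satisfies condition* (ii) *of Theorem 3.1, and*

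$$f'^l_+(x;h)\ge k'^l_+(x;h)-2a\ell(h)^2 .$$

*Proof.* Adding a continuous convex function to $k$ does not decrease $k'^l_+$. Subtracting $a\ell^2$ lowers both the lower and the upper derivative by $2a\ell(h)^2$. This gives the inequality.

If $\ell(h)=0$, condition (ii) in the direction $h$ follows from Lemma 3.1 applied to $k+\sigma\circ\ell$. If $\ell(h)\ne0$, this convex function has a corner along $I_{x,h}$ at each $z$ with $\ell(z)$ rational. At these points $f'^U(z;h)=+\infty$, and they are dense in the line. □

**Theorem 4.2.** *For a Banach space $X$, the following are equivalent.*

(a) *$X$ is 2-smoothable.*

(b) *A locally Lipschitz function $f$ on an open convex subset of $X$ is convex whenever, at each point $x$, the set $\{h\in S_X:f'^l_+(x;h)\ge0\}$ is dense in $S_X$.*

(c) *A $C^1$ function $f:X\to\mathbf R$ is convex whenever, at each point $x$, the set $\{h\in S_X:f'^l_+(x;h)>0\}$ contains a dense open subset of $S_X$.*

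*If $X$ has an equivalent strictly convex norm, in particular if $X$ is separable, they are also equivalent to*

(d) *Theorem 1.1 remains true when its condition* (i) *is replaced by the density condition in* (b).

*Proof.* By Corollary 3.1, (a) implies (b) and (d). Clearly (b) implies (c).

Suppose that (a) fails. Take $g$ from Theorem 4.1 and $\ell\in X^*$ with $\|\ell\|=1$. The $C^1$ function $f=g-\ell^2$ tends quadratically to $-\infty$ along a line, so it is not convex. By (9),

$$f'^l_+(x;h)\ge q_x(h)-2\quad\text{for all }x\in X,\ h\in S_X.\tag{10}$$

The set $\{h\in S_X:q_x(h)>2\}$ is open in $S_X$. It contains $S_X\setminus L_x$, which is dense because $L_x$ is a proper subspace. Thus (c) fails.

If $|\cdot|$ is an equivalent strictly convex norm, then $k=g+\sqrt{1+|\cdot|^2}$ is Lipschitz and strictly convex, and $k'^l_+\ge g'^l_+$. By Lemma 4.3, the function $f=k+\sigma\circ\ell-\ell^2$ satisfies (10) and condition (ii). It is not convex, for the same reason as before. Thus (d) fails. □

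## 5. Discussion of Theorem 3.1

### 5.1. Condition (i)

In Hilbert spaces, the density required for $\mathcal Z=\{X\}$ cannot be weakened, even if the directions are the same at all points.

**Example 5.1.** Let $X$ be a Hilbert space, and let $D\subset S_X$ be such that $D\cup-D$ is not dense in $S_X$. Choose $h_0\in S_X$ outside its closure, and put $\ell=\langle\cdot,h_0\rangle$. There is $a>1$ with $a\ell^2\le1$ on $D$.

By Lemma 4.3, the function $f=\|\cdot\|^2+\sigma\circ\ell-a\ell^2$ satisfies (ii), and $f'^l_+(x;h)\ge0$ for all $x\in X$ and $h\in D$. It is not convex, since $f(th_0)=(1-a)t^2+O(|t|)$.

Regularity at the points of $E$ cannot be dropped either. This is shown by $f(t)=t^2-|t|$ on $\mathbf R$, with $E=\{0\}$.

Pastor asked in [**12**, Section 5.1] whether $f'^U_+$ can replace $f'^l_+$ in Theorem 1.1 for regular functions. The answer is yes. It can be deduced from [**12**, Theorem 3.1]; we give a direct proof by the classical level-set argument for Dini derivatives.

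**Proposition 5.1.** *Let $f:U\to\mathbf R$ be locally Lipschitz and regular at every point. Then $f$ is strictly convex if and only if $f'^U_+(x;h)\ge0$ for all $x\in U$ and $h\in S_X$, and condition* (ii) *of Theorem 1.1 holds.*

*Proof.* By Lemmas 2.1 and 3.1, it suffices to show that the sign condition implies convexity. Let $\gamma(t)=f(x+th)$. Regularity gives

$$u(t):=\gamma'_+(t)=f^\circ(x+th;h),\qquad\gamma'_-(t)=f_\circ(x+th;h).$$

The function $u$ is upper semicontinuous. Also $u(s)\le\limsup_{t\downarrow s}u(t)$, because $u(s)$ is the limit of the averages of $u$ over $[s,s+\tau]$ as $\tau\downarrow0$.

Suppose that $a<b$ and $u(a)>u(b)$. For small $\varepsilon>0$, the function $v(t)=u(t)+\varepsilon t$ still satisfies $v(a)>v(b)$. For $y\in(v(b),v(a))$, let $s_y$ be the largest $t\in[a,b]$ with $v(t)\ge y$. Then $s_y<b$ and $v<y$ on $(s_y,b]$, so $v(s_y)=y$. In particular, there are uncountably many points $s_y$.

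The one-sided derivatives of a real function can exist and differ only at countably many points. Hence $\gamma'_-(s_y)=u(s_y)$ for some $y$, and then

$$f'^U_+(x+s_yh;h)=\limsup_{t\downarrow0}\frac{u(s_y+t)-u(s_y)}t\le-\varepsilon .$$

This contradiction shows that $u$ is nondecreasing, so $\gamma$ is convex. □

Proposition 5.1 cannot be combined with Theorem 3.1. With $f'^U_+$, omitting one direction at each point already destroys the criterion, even for $C^1$ functions on $\mathbf R^n$. The example is a lacunary series of Weierstrass type.

**Example 5.2.** *On every separable Banach space $X$ there is a nonconvex Lipschitz $C^1$ function $f$ which satisfies* (ii) *and such that, at each $x$, we have $f'^U_+(x;h)=+\infty$ for all $h\in S_X$ with at most one exception.*

Let $(e_k)$ be a weak\* dense sequence in $S_{X^*}$ in which every term occurs infinitely often. Put $a_k=1/k!$, $\lambda_k=(k!)^3$ and

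$$f(x)=\sum_{k\ge1}\frac{a_k}{\lambda_k}\sin(\lambda_k\langle e_k,x\rangle).$$

This function is bounded, Lipschitz and $C^1$.

Fix $x$ and distinct $h_1,h_2\in S_X$. Some term $e$ of the sequence satisfies $\langle e,h_1\rangle>0>\langle e,h_2\rangle$. Hence, for one $h\in\{h_1,h_2\}$, there are infinitely many $k$ with $e_k=e$ and

$$\langle e,h\rangle\cos(\lambda_k\langle e,x\rangle)\le0 .$$

Put $\alpha=|\langle e,h\rangle|$. For each such $k$, choose $0<t_k\le2\pi/(\alpha\lambda_k)$ with $\langle e,h\rangle\cos(\lambda_k\langle e,x+t_kh\rangle)=\alpha$. Then

$$\langle f'(x+t_kh)-f'(x),h\rangle\ge\alpha a_k-t_k\sum_{j<k}a_j\lambda_j-2\sum_{j>k}a_j .$$

The last two terms are $O(a_k/k)$. For large such $k$, division by $t_k$ therefore gives at least $\alpha^2(k!)^2/(4\pi)$. Thus $f'^U_+(x;h)=+\infty$, and there cannot be two exceptional directions.

Taking $h_2=-h_1$ shows that $f'^U=+\infty$ on $X\times S_X$, so (ii) holds. Finally, $f$ is bounded and nonconstant, so it is not convex.

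### 5.2. Condition (ii)

The directions in (ii) cannot be thinned out in the same way. Omitting one line can make the criterion false.

**Example 5.3.** On $U=(-1,1)\times\mathbf R$, let $f(s,t)=t^2/(1-s^2)$. We have

$$\frac{\partial^2f}{\partial t^2}=\frac2{1-s^2},\qquad\det f''(s,t)=\frac{4t^2}{(1-s^2)^3}.$$

Thus $f$ is convex, and $f''(z)(h,h)>0$ for every $z\in U$ and every unit vector $h$, unless $z$ lies on the $s$-axis and $h=\pm(1,0)$. Condition (ii) holds on every line except this axis. However, $f$ vanishes on the axis and is not strictly convex.
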